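\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\inc}{\mathrm{In}}
\newcommand{\out}{\mathrm{Out}}
\newcommand{\pred}{\mathrm{Pred}}
\newcommand{\lo}{\mathrm{Low}}
\newcommand{\Rp}{\mathbb{R}_+}

\begin{document}

\title{A Short Proof of the Equivalence of Fixed-Point, Synchronous and
Asynchronous Total~Flow~Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Fixed-Point Total Flow Analysis bounds delay-jitters in a network with cyclic
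dependencies by cutting some links and iterating. Plassart and Le Boudec proved
that, for every cut, it has the same outcome as synchronous and asynchronous
algorithms that cut nothing. We give a short, self-contained proof under their
hypotheses: flows are leaky-bucket constrained, every node is updated infinitely
often, and the per-node bounds are positive, isotonic, concave and continuous in
the burstinesses. The proof treats a cut as a schedule for updating a mapping
that does not depend on the cut. One concavity inequality then handles all the
algorithms together.
\end{abstract}
\begin{IEEEkeywords}
Network calculus, Total Flow Analysis (TFA), cyclic dependencies, asynchronous
iteration, fixpoint
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A time-sensitive network must come with guarantees on delay and delay-jitter.
When each traffic class is served in FIFO order, these can be computed by Total
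Flow Analysis (TFA)~\cite{disco,mifdaoui}. TFA bounds the delay-jitter at a node
from the burstinesses of the flows that enter it, deduces their burstinesses at
the output, and moves downstream.

This requires a topological order of the nodes, which does not exist if flow
paths create cycles. Fixed-Point TFA (FPTFA)~\cite{thomas} therefore cuts enough
links to break all cycles, and iterates on the burstinesses at the cut. Does the
outcome depend on the cut? Plassart and Le Boudec~\cite[Theorem~3]{plb} showed
that it does not, by proving FPTFA equivalent to a cut-free algorithm, SyncTFA.
They obtained the same equivalence for two more algorithms, AsyncTFA and AltTFA.

Their proof matches the fixpoints of the cut network with those of the original
network. One direction is an induction on the topological order, the other is an
induction along flows, and both are split into cases according to which links
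are cut. A third induction shows that the mapping of the cut network is concave.
The conclusion then comes from a variant of the Knaster--Tarski theorem and a
uniqueness theorem inspired by~\cite{bouillard}. The convergence of SyncTFA and
that of AsyncTFA are proved separately.

Our contributions are the following.
\begin{itemize}
\item We observe that FPTFA, viewed on all of its variables, is an asynchronous
iteration of a mapping that does not involve the cut. The cut determines only
when results are stored. The fixpoints of this mapping are those of SyncTFA, by
a telescoping sum.
\item We deduce Theorem~3 of~\cite{plb} in full, along with Theorems~1 and~4 of
that paper (correctness and asynchronous convergence), under the same
hypotheses, listed below as (H1)--(H3). The only tool is one elementary
convergence theorem, which we prove. No case analysis on links, concavity of the
cut mapping, or Knaster--Tarski argument is needed, and uniqueness follows from
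convergence.
\end{itemize}

The convergence theorem is not new. It belongs to the theory of standard
interference functions of Yates~\cite{yates}, which covers positive concave
mappings~\cite[Proposition~1]{css}. We prove it with the nested boxes of
Bertsekas and Tsitsiklis~\cite{bt}, that is, with a weighted maximum norm, as is
also done for interference functions in~\cite{fjc}. Concavity along rays is
likewise the starting point of Piotrowski and Cavalcante~\cite{pc}, who prove
geometric convergence of synchronous iterations by means of Thompson's metric.
In network calculus, updates in arbitrary order appear in~\cite{plb} and, for
Deficit Round-Robin networks, in~\cite{tbl}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:algs} recalls the
algorithms. Section~\ref{sec:equiv} proves their equivalence
(Theorem~\ref{th:main}) and correctness (Corollary~\ref{cor:valid}).
Section~\ref{sec:background} proves the convergence theorem
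(Theorem~\ref{th:runs}).

\section{System Model}
\label{sec:model}

\subsection{Network and Graph Induced by Flows}

The model is that of~\cite{plb}. A node is an output port that serves the class
of interest in FIFO order, with a rate-latency service curve. Flow $f$ follows a
fixed route without loops and has arrival curve $r_ft+b_f$ at its source, where
$r_f,b_f>0$. It is \emph{fresh} at its first node. The \emph{graph induced by
flows} has an edge $(i,j)$ when some flow visits $j$ just after $i$; it may
contain cycles. An edge is a \emph{transit} edge unless it ends at a terminal
node, i.e., a port that leads to a sink.

\subsection{Notation List}

\begin{itemize}
\item $\calI$ is the set of the $n$ nodes and $\calL$ the set of transit edges.
$\inc(i)$ and $\out(i)$ contain the transit edges that enter and leave $i$.
\item If $f$ uses $\ell=(i,j)$, then $\pred_f(\ell)$ is the set of nodes that
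$f$ visits from its source up to and including $i$.
\item There is a burstiness variable $z_{\ell,f}$ for each flow $f$ on each
$\ell\in\calL$, and a delay-jitter variable $d_{i,f}$ for each flow $f$ at each
node $i$. The \emph{state} is $x=(z,d)\in\Rp^N$. Subvectors are written $d_i$,
$z_\ell$, and $z_L$ for $L\subset\calL$.
\item Inequalities and absolute values are coordinatewise. A mapping $F$ is
\emph{isotonic} if $u\le v$ implies $F(u)\le F(v)$. Fixpoints are finite and
nonnegative, and
\[
\lo(F)=\{u\ge0 : u\le F(u)\}.
\]
\end{itemize}

The analysis of a single node gives delay-jitter bounds $\calD_i(z)$, which
depend only on $z_{\inc(i)}$. We do not need their formula~\cite[Eq.~(3)]{thomas},
only the properties on which~\cite{plb} also relies:
\begin{description}
\item[(H1)] $\calD$ is finite, isotonic, concave and continuous on $\{z\ge0\}$,
and $\calD(0)>0$.
\end{description}
In the model of~\cite{plb}, the coordinates of $\calD$ are minima of affine
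functions; they are finite because of local stability and positive because of
packetization.

Burstiness can be propagated from the source or from the previous hop. For a
flow $f$ on $\ell\in\out(i)$, let
\begin{align}
\calY_{\ell,f}(d)&=b_f+r_f\sum_{j\in\pred_f(\ell)}d_{j,f},\label{eq:Y}\\
\calZ_{\ell,f}(d,z)&=z_{\ell^-,f}+r_f\,d_{i,f},\label{eq:Z}
\end{align}
where $\ell^-$ is the edge by which $f$ enters $i$, and $z_{\ell^-,f}$ stands
for $b_f$ if $f$ is fresh at $i$.

\section{State-of-the-Art Algorithms}
\label{sec:algs}

Each algorithm proceeds in rounds, and outputs the state $x^k=(z^k,d^k)$ after
round $k$. In~\cite{thomas,plb} the initial state is $x^0=0$. It will be useful
to allow any $x^0\ge0$.

\subsection{TFA~\cite{disco} and FPTFA~\cite{thomas}}

A \emph{cut} is a set $L\subset\calL$ whose removal makes the graph acyclic. Let
$i_1,\dots,i_n$ be a topological order of the remaining graph. FPTFA repeats
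Algorithm~\ref{alg:fptfa}. TFA, which applies to acyclic graphs, is a single
round with $L=\emptyset$.

\begin{algorithm}[H]
\caption{One round of FPTFA with cut $L$}
\label{alg:fptfa}
\begin{algorithmic}[1]
\For{$i=i_1,\dots,i_n$}
\State $d_i\gets\calD_i(z)$
\State $z_\ell\gets\calZ_\ell(d,z)$ for all $\ell\in\out(i)\setminus L$
\State $z'_\ell\gets\calZ_\ell(d,z)$ for all $\ell\in\out(i)\cap L$
\EndFor
\State $z_L\gets z'_L$
\end{algorithmic}
\end{algorithm}

Because the order is topological, every variable that a round reads, except for
$z_L$, was written earlier in that round. The output is thus a function $\Phi^L$
of the initial value of $z_L$. It is isotonic, being a composition of isotonic
mappings. With $\calF^L$ denoting the $z_L$-part of $\Phi^L$,
\begin{equation}
z^k_L=(\calF^L)^k(z_L^0),\qquad x^{k+1}=\Phi^L(z_L^k).
\label{eq:F}
\end{equation}

\subsection{Synchronous and Asynchronous TFA~\cite{plb}}

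A round of SyncTFA is $x\gets\calG(x)$, where
\[
\calG(z,d)=\bigl(\calY(d),\calD(z)\bigr).
\]
Round $k$ of AsyncTFA selects a set $I_k\subset\calI$. For all $i\in I_k$ and
$\ell\in\out(i)$, in parallel, it sets $d_i\gets\calD_i(z)$ and evaluates
$\calY_\ell(d)$, which may see the old or the new value of each delay-jitter.
The latter results are stored in $z_\ell$ when the round ends. The selection is
subject to one condition:
\begin{description}
\item[(H2)] Each node belongs to infinitely many $I_k$.
\end{description}
AltTFA is the special case whose round is $d\gets\calD(z)$ followed by
$z\gets\calY(d)$.

\section{Equivalence and Correctness}
\label{sec:equiv}

\subsection{Definition of a Run}

Let $H:\Rp^N\to\Rp^N$. A \emph{run of $H$} is a sequence of rounds that modify a
vector $x\in\Rp^N$ according to two rules.
\begin{description}
\item[(R1)] A round is a sequence of assignments $x_a\gets H_a(y)$, at most one
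for each coordinate $a$. Each entry $y_c$ of the vector read by an assignment is
a value that $x_c$ held during this round, before the assignment.
\item[(R2)] Every coordinate is assigned infinitely often.
\end{description}
Simultaneous assignments are listed in any order. A run is called convergent,
nondecreasing or bounded when the sequence of its end-of-round vectors $x^k$ is.

Call $H$ \emph{admissible} if it is isotonic, concave and continuous, and
$H(0)>0$. Theorem~\ref{th:runs} below says that all runs of an admissible
mapping converge to its fixpoint if it has one, and that its runs from $0$ are
unbounded if it has none.

\subsection{Equivalence of All Versions}

\begin{theorem}
\label{th:main}
Assume (H1) and (H2), and let $L$ be any cut.
\begin{enumerate}
\item If $\calG$ has a fixpoint $\bar x=(\bar z,\bar d)$, then:
\begin{enumerate}
\item FPTFA, SyncTFA, AsyncTFA and AltTFA converge to $\bar x$ from every
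$x^0\ge0$;
\item $\bar x$ is the only fixpoint of $\calG$ and the largest element of
$\lo(\calG)$;
\item $\bar z_L$ is the only fixpoint of $\calF^L$ and the largest element of
$\lo(\calF^L)$, and $\Phi^L(\bar z_L)=(\bar z,\bar d)$.
\end{enumerate}
\item If $\calG$ has no fixpoint, then neither has $\calF^L$, both $\lo(\calG)$
and $\lo(\calF^L)$ are unbounded, and each of the four algorithms, started at
$0$, outputs an unbounded sequence.
\end{enumerate}
In both cases the sequences started at $0$ are nondecreasing.
\end{theorem}

In particular, $\lo(\calG)$ is bounded if and only if $\lo(\calF^L)$ is. When
they are bounded, the two fixpoints are unique, agree on $L$, and give the same
delay-jitter bounds. This is Theorem~3 of~\cite{plb}.

\begin{proof}
\textbf{Part A: the algorithms are runs.}
SyncTFA, AsyncTFA and AltTFA are runs of $\calG$ by definition. FPTFA is a run
of
\[
\calG'(z,d)=\bigl(\calZ(\calD(z),z),\,\calD(z)\bigr).
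\]
Indeed, when it reaches node $i$ in state $y$, it computes the coordinates $d_i$
and $z_{\out(i)}$ of $\calG'(y)$. It stores them either at once or at the end of
the round, and (R1) allows both. Each coordinate is assigned once per round.

Both $\calG$ and $\calG'$ are admissible by (H1), because $\calY$ and $\calZ$
are affine with nonnegative coefficients and $b_f,r_f>0$. They have the same
fixpoints, because
\begin{equation}
z=\calZ(d,z)\iff z=\calY(d).
\label{eq:telescope}
\end{equation}
Indeed, the left side says that the burstiness of each flow $f$ starts at $b_f$
and grows by $r_fd_{i,f}$ at each node $i$ of its route, and the right side is
the solution of this recursion.

Theorem~\ref{th:runs}, applied to $\calG$ and $\calG'$, now gives every claim
about the sequences that the algorithms output. For the remaining claims, let
$F$ be either of the isotonic mappings $\calG$ and $\calF^L$.

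\textbf{Part B: $\calG$ has a fixpoint $\bar x$.}
Since $\calG'(\bar x)=\bar x$, a round of FPTFA started at $\bar x$ changes
nothing, so $\Phi^L(\bar z_L)=\bar x$. Let $\bar u$ be $\bar x$ if $F=\calG$ and
$\bar z_L$ if $F=\calF^L$. Then $F(\bar u)=\bar u$, and $F^k(u)\to\bar u$ for
every $u\ge0$, by item~1a and~\eqref{eq:F}. If $u\le F(u)$, then $u\le F^k(u)$
for all $k$, hence $u\le\bar u$. If $u=F(u)$, the same limit gives $u=\bar u$.

\textbf{Part C: $\calG$ has no fixpoint.}
The sequence $F^k(0)$ is unbounded. For $F=\calG$, it is the output of SyncTFA.
For $F=\calF^L$, an upper bound $v$ on it would bound the output of FPTFA by
$\Phi^L(v)$. Applying $F^k$ to $0\le F(0)$ shows that this sequence lies in
$\lo(F)$, which is therefore unbounded. Finally, a fixpoint $u$ of $F$ would
give $F^k(0)\le F^k(u)=u$, so there is none.
\end{proof}

\begin{remark}
If the graph is acyclic, every round of FPTFA with $L=\emptyset$ outputs the
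result of TFA. This sequence is bounded, so case~1 holds and TFA returns
$\bar x$.
\end{remark}

\subsection{Correctness}

To relate $\bar x$ to the actual network we need the meaning that network
calculus gives to $\calD$ and $\calY$~\cite{lbt,thomas}, as used in~\cite{plb}:
\begin{description}
\item[(H3)] If $z$ bounds the actual burstinesses, then $\calD(z)$ bounds the
actual delay-jitters. If $d$ bounds the actual delay-jitters, then $\calY(d)$
bounds the actual burstinesses.
\end{description}

\begin{corollary}
\label{cor:valid}
Assume (H1)--(H3). If one of the four algorithms converges from $0$, its limit
bounds the burstinesses on all transit edges and the delay-jitters at all nodes.
\end{corollary}

\begin{proof}
Case~1 of Theorem~\ref{th:main} holds, and the limit is $\bar x$. We conclude by
time stopping~\cite{lbt}, as in~\cite{plb}. Turn off all sources at a time
$\tau$. The network then carries finitely many bits, so its worst-case
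burstinesses and delay-jitters form a finite vector $x^\tau$. These are the
smallest valid bounds, hence $x^\tau\le\calG(x^\tau)$ by (H3), and
$x^\tau\le\bar x$ by item~1b. By causality, turning off the sources changes
nothing before time $\tau$, and $\tau$ is arbitrary.
\end{proof}

\section{Background: Runs and Fixpoints}
\label{sec:background}

This section uses only the definitions of a run and of an admissible mapping.

\begin{theorem}
\label{th:runs}
Let $H:\Rp^N\to\Rp^N$ be admissible.
\begin{enumerate}
\item If $\bar x$ is a fixpoint of $H$, every run of $H$ converges to $\bar x$.
\item Every run from $0$ is nondecreasing. If $H$ has no fixpoint, it is
unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $\bar x\ge H(0)>0$. Choose $q\in(0,1)$ with
$\bar x-H(0)\le q\bar x$, and for $s\ge0$ define the box
\[
B(s)=\{y\ge0 : |y-\bar x|\le s\bar x\}.
\]
We claim that
\begin{equation}
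H\bigl(B(s)\bigr)\subset B(qs).
\label{eq:box}
\end{equation}
Fix a coordinate $a$. The function $g(t)=H_a(t\bar x)$ is nondecreasing and
concave on $[0,\infty)$, and $g(1)=\bar x_a$. The slope of its chord between $1$
and $t$ is thus nonnegative, and is largest for $t=0$, where it equals
$g(1)-g(0)\le q\bar x_a$. Hence
\[
|g(t)-\bar x_a|\le q\,|t-1|\,\bar x_a\qquad\text{for all }t\ge0 .
\]
For $y\in B(s)$, isotonicity places $H_a(y)$ between $g(\max(0,1-s))$ and
$g(1+s)$. This proves~\eqref{eq:box}.

Suppose that $x\in B(s)$ at the start of some round. As $B(s)$ is a product of
intervals, (R1) and~\eqref{eq:box} show, one assignment after another, that each
subsequent assignment reads a vector of $B(s)$ and leaves its coordinate $x_a$
within $qs\bar x_a$ of $\bar x_a$. By (R2), $x$ eventually enters $B(qs)$ and
stays there. Since $\bar x>0$, the initial vector lies in some $B(s)$. The run
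therefore ends up in $B(q^ms)$ for every $m$, and converges to $\bar x$.

2) By induction, no assignment decreases $x$. The first assignment to a
coordinate replaces $0$. Any later one reads a vector at least as large as the
one read for that coordinate in an earlier round, and $H$ is isotonic.

If the run is bounded, it thus has a limit $x^*$. The vectors read in round $k$
lie between $x^{k-1}$ and $x^k$, so they also tend to $x^*$. Passing to the
limit along the rounds that assign coordinate $a$ gives $x^*_a=H_a(x^*)$, by
continuity. Hence $H$ has a fixpoint.
\end{proof}

\begin{remark}
FPTFA assigns every coordinate in every round, and $0\in B(1)$. In case~1 of
Theorem~\ref{th:main}, its output from $0$ therefore satisfies
\[
(1-q^k)\,\bar x\le x^k\le\bar x
\]
for any $q\in(0,1)$ with $\calG'(0)\ge(1-q)\bar x$. This estimate is the same
for all cuts.
\end{remark}

\section{Conclusion}

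Under (H1) and (H2), the four versions of TFA are runs of $\calG$ or $\calG'$,
two mappings that do not involve a cut. Identity~\eqref{eq:telescope} shows that
these mappings have the same fixpoints, and inclusion~\eqref{eq:box} shows that
a fixpoint attracts every run. Without a fixpoint, all runs from $0$ are
unbounded. The equivalence theorem of Plassart and Le Boudec follows from these
three facts.

\end{document}
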